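# A Short Proof of the Consistency of the Efficient Determination Criterion, with the Sharp Penalty Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** García, González-López and Gomez Sanchez state that the efficient determination criterion (EDC) with penalty $\ln\ln n$ is strongly consistent for partition Markov models, whatever positive constant $c$ multiplies the penalty for one extra part. In this generality the statement is false, already for fair coin tosses. We prove it for every $c>1$, provided that the parts being compared (all the states, for recovery of the whole partition) are visited infinitely often. The proof is a union bound over likelihood ratios, and uses neither a typicality theorem nor the law of the iterated logarithm. The range is exact: for $c\le 1$, two such parts with a common nondeterministic transition law are almost surely kept apart for infinitely many $n$. We also show that the dissimilarity associated with the criterion can violate the triangle inequality.

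**Keywords:** partition Markov models; strong consistency; likelihood ratio; relative entropy

## 1. Introduction

This article concerns the main theorem of [1], namely Theorem 1 together with its Corollary 1, according to which the penalty $\ln\ln n$ identifies a partition Markov model almost surely. That theorem cannot be proved as stated, because it is false for small penalty constants (Example 1). We give a short proof of the corrected theorem, and then show that no weaker condition on the constant would do. We first fix the notation and recall the earlier work.

Throughout, $(X_t)$ is a homogeneous Markov chain of finite order $o\ge1$ on a finite alphabet $\Delta$, with $|\Delta|\ge2$. Its state space is $\Omega=\Delta^o$ and its kernel is $P(a|s)$, $a\in\Delta$, $s\in\Omega$. The initial law is arbitrary, and $P$ may have zero entries.

**Definition 1** ([2,3])**.** A nonempty set $\Gamma\subseteq\Omega$ is a *good part* if the law $P(\cdot|s)$ is the same for all $s\in\Gamma$. This law is then written $P(\cdot|\Gamma)$. A partition of $\Omega$ is *good* if all its parts are good. The *minimal partition* $\mathcal P^*$ is the coarsest good partition.

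Let $N_n(\Gamma,a)$ count the times $o<t\le n$ with $X_{t-o}^{t-1}\in\Gamma$ and $X_t=a$. Put
$$N_n(\Gamma)=\sum_{a}N_n(\Gamma,a),\qquad \hat P_n(a|\Gamma)=\frac{N_n(\Gamma,a)}{N_n(\Gamma)},\qquad L_n(\mathcal P)=\sum_{\Gamma\in\mathcal P}\sum_{a}N_n(\Gamma,a)\ln \hat P_n(a|\Gamma).$$
Thus $L_n(\mathcal P)$ is the maximal log-likelihood for the partition $\mathcal P$. We write $s$ for $\{s\}$, and omit terms with a zero count from all sums.

Let $R$ be the random set of states visited infinitely often. By the ergodic theorem for finite chains, almost surely $R$ is a closed irreducible class and
$$\lim_n \frac{N_n(s)}{n}>0,\qquad \lim_n\hat P_n(\cdot|s)=P(\cdot|s)\qquad\text{for all } s\in R. \tag{1}$$

**Definition 2.** A part is *recurrent* if it meets $R$ almost surely.

Both relations in (1) hold with a good recurrent part in place of $s$. If the chain is irreducible on $\Omega$, every part is recurrent. An assumption of this kind is left implicit in [1]. It is needed because the sample says nothing about a part that is never visited.

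Consistent estimation of $\mathcal P^*$ by the Bayesian information criterion (BIC) is due to [2,3]. The EDC comes from [4], and it was shown in [5] to recover $\mathcal P^*$ for penalties that are $o(n)$ and of larger order than $\ln\ln n$. Penalties of order exactly $\ln\ln n$, with a condition on the constant, go back to Hannan and Quinn [6]. The closest results are those of Finesso [7] and Dorea [8] on Markov order estimation, and of Suzuki [9] on classification rules, all based on the law of the iterated logarithm. Van Handel [10] treats growing orders by peeling and bracketing, with a large constant. Ram and Ramdas [11] obtain the constant one for a related relative entropy statistic from the classical law. The argument in [1] invokes Csiszár's typicality theorem [12], transfers it from states to parts, and takes its remaining steps from [2].

Our key estimate, Proposition 1, is therefore of a classical type, and what we offer is a short direct route to it. Its ingredients have known sources. The likelihood ratio inequality is Ville's [13]. Summable weights on geometrically spaced alternatives come from Darling and Robbins [14] and Robbins [15]. Replacing the maximum likelihood estimate by a member of a countable list is the idea of two-part coding [16]. The reduction of consistency to a likelihood ratio bound is standard, and appears for these models in [3].

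Section 2 proves consistency, then its sharpness, and finally examines the metric property, which is the other principal claim of [1]. Section 3 applies the results to the settings used in [1] for DNA sequences. Section 4 concludes.

## 2. Efficient Determination Criterion

Given $\alpha>0$, a strictly increasing function $\gamma$ and positive numbers $w_n$, the criterion is
$$\mathrm{EDC}_n(\mathcal P)=L_n(\mathcal P)-\gamma\Big(\frac{(|\Delta|-1)|\mathcal P|}{\alpha}\Big)w_n .$$
Passing from $K-1$ to $K$ parts costs $c_Kw_n$, where
$$c_K=\gamma\Big(\frac{(|\Delta|-1)K}{\alpha}\Big)-\gamma\Big(\frac{(|\Delta|-1)(K-1)}{\alpha}\Big)>0 .$$

**Definition 3.** For laws $p,q$ on a finite set, the *relative entropy* is $D(p\|q)=\sum_a p(a)\ln\frac{p(a)}{q(a)}$.

Write $\|\cdot\|$ for the largest absolute entry of a vector or array. If $p$ vanishes wherever $q$ does, then
$$2\|p-q\|^2\le\frac12\Big(\sum_a|p(a)-q(a)|\Big)^2\le D(p\|q)\le\sum_{a:\,q(a)>0}\frac{(p(a)-q(a))^2}{q(a)}. \tag{2}$$
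The lower bound is Pinsker's inequality [17], and the upper bound follows from $\ln x\le x-1$.

For a transition kernel $Q$, define
$$\ell_n(Q)=\sum_{s,a}N_n(s,a)\ln\frac{Q(a|s)}{P(a|s)},\qquad \Lambda_n=\sum_sN_n(s)\,D\big(\hat P_n(\cdot|s)\,\|\,P(\cdot|s)\big).$$
Subtracting gives
$$\Lambda_n-\ell_n(Q)=\sum_sN_n(s)\,D\big(\hat P_n(\cdot|s)\,\|\,Q(\cdot|s)\big), \tag{3}$$
so $\Lambda_n=\max_Q\ell_n(Q)$.

To bound $\Lambda_n$, we round the error $\hat P_n-P$ to a fixed relative precision. Only about $\log_2n$ orders of magnitude matter, and each has a bounded number of rounded values. A union bound costs the logarithm of the number of candidates, which is $\ln\ln n+O(1)$ in any fixed dimension.

**Proposition 1.** *For every chain as above, $\displaystyle\limsup_n \frac{\Lambda_n}{\ln\ln n}\le1$ almost surely.*

**Proof.** For a fixed kernel $Q$ and $x\ge0$,
$$\mathrm{Prob}\big(\ell_n(Q)\ge x\text{ for some }n\big)\le e^{-x}. \tag{4}$$
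Indeed, the strings at which the level $x$ is first reached define disjoint events. Each is at least $e^x$ times as probable under $Q$, with the same initial law, as under $P$.

Let $\mathcal K$ be the set of kernels that vanish wherever $P$ does, and fix an integer $m\ge1$. For each $k\ge1$, cut the cube $\{Q\in\mathbb R^{\Omega\times\Delta}:\|Q-P\|\le2^{1-k}\}$ into $(4m)^{|\Omega||\Delta|}$ cubes of side $2^{-k}/m$. Form $\mathcal Q_k$ by choosing one point of $\mathcal K$ from each small cube that meets $\mathcal K$. The sizes $|\mathcal Q_k|$ are bounded and $\sum_kk^{-1-1/m}<\infty$. By (4) and the Borel–Cantelli lemma, almost surely, for all large $k$,
$$\ell_n(Q)<(1+1/m)\ln k\qquad\text{for all }Q\in\mathcal Q_k\text{ and all }n. \tag{5}$$

Fix a path that uses only transitions of positive probability, satisfies (1), and satisfies (5) for every $m$. Below, $n$ is large, and the constants $C_1,C_2,C_3$ depend on $P$ and the path, but not on $m$ or $n$.

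Let $\tilde P_n\in\mathcal K$ agree with $\hat P_n$ at the states of $R$ and with $P$ elsewhere. Put $r_n=\max\{\|\tilde P_n-P\|,1/n\}$. By (1) and the lower bound in (2),
$$r_n\to0,\qquad nr_n^2\le C_1\Lambda_n+1 .$$
Define $k_n$ by $2^{-k_n}<r_n\le2^{1-k_n}$. Then $k_n\to\infty$, $k_n\le1+\log_2n$, and some $Q_n\in\mathcal Q_{k_n}$ satisfies $\|Q_n-\tilde P_n\|\le r_n/m$.

Since $Q_n\to P$, eventually $Q_n\ge P/2$ entrywise. Take $Q=Q_n$ in (3). The states outside $R$ have bounded counts and contribute a bounded amount. For the states in $R$ we use the upper bound in (2). This gives
$$\Lambda_n-\ell_n(Q_n)\le C_2\Big(\frac{nr_n^2}{m^2}+1\Big)\le C_3\Big(\frac{\Lambda_n}{m^2}+1\Big).$$
Hence, by (5),
$$\Big(1-\frac{C_3}{m^2}\Big)\Lambda_n\le\Big(1+\frac1m\Big)\ln(1+\log_2n)+C_3 .$$
Divide by $\ln\ln n$, let $n\to\infty$, and then let $m\to\infty$. $\square$

To apply the proposition, note that $L_n(\mathcal P)-\sum_{s,a}N_n(s,a)\ln P(a|s)$ is the maximum of $\ell_n(Q)$ over the kernels that are constant on each part of $\mathcal P$. This maximum is at most $\Lambda_n$. For a good partition it is at least $\ell_n(P)=0$. Therefore
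$$L_n(\mathcal P)-L_n(\mathcal P')\le\Lambda_n\qquad\text{for every }\mathcal P\text{ and every good }\mathcal P'. \tag{6}$$

Let $\mathcal P^{ij}$ be obtained from $\mathcal P$ by merging two parts $\Gamma_i,\Gamma_j$. From the definitions,
$$\mathrm{EDC}_n(\mathcal P)-\mathrm{EDC}_n(\mathcal P^{ij})=G_n(\Gamma_i,\Gamma_j)-c_{|\mathcal P|}w_n, \tag{7}$$
where
$$G_n(\Gamma_i,\Gamma_j)=L_n(\mathcal P)-L_n(\mathcal P^{ij})=\sum_{k\in\{i,j\}}N_n(\Gamma_k)\,D\big(\hat P_n(\cdot|\Gamma_k)\,\|\,\hat P_n(\cdot|\Gamma_i\cup\Gamma_j)\big). \tag{8}$$

The next two results are the corrected forms of Theorem 1 and Corollary 1 of [1].

**Theorem 1.** *Let $\Gamma_i,\Gamma_j$ be distinct good recurrent parts of a partition $\mathcal P$, and let $w_n/n\to0$.*

*(i) If $P(\cdot|\Gamma_i)\ne P(\cdot|\Gamma_j)$, then almost surely $\mathrm{EDC}_n(\mathcal P^{ij})<\mathrm{EDC}_n(\mathcal P)$ for all large $n$.*

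*(ii) If $P(\cdot|\Gamma_i)=P(\cdot|\Gamma_j)$ and $\liminf_n c_{|\mathcal P|}w_n/\ln\ln n>1$, then almost surely $\mathrm{EDC}_n(\mathcal P^{ij})>\mathrm{EDC}_n(\mathcal P)$ for all large $n$.*

*In particular, for $w_n=\ln\ln n$ and $c_{|\mathcal P|}>1$, merging is eventually almost surely preferred if and only if the two laws coincide.*

**Proof.** (i) By (8), (2) and the triangle inequality for $\|\cdot\|$,
$$G_n(\Gamma_i,\Gamma_j)\ge\min\{N_n(\Gamma_i),N_n(\Gamma_j)\}\,\big\|\hat P_n(\cdot|\Gamma_i)-\hat P_n(\cdot|\Gamma_j)\big\|^2 .$$
By (1), the right side grows linearly in $n$. So (7) is eventually positive.

(ii) The quantity (8) does not depend on the other parts, so we may compute it with those parts split into singletons. The merged partition is then good, and (6) gives $G_n(\Gamma_i,\Gamma_j)\le\Lambda_n$. By Proposition 1, (7) is eventually negative. $\square$

**Corollary 1.** *Let the chain be irreducible on $\Omega$, and let $K=|\mathcal P^*|$. Suppose that $w_n/n\to0$ and $\liminf_nc_{K+1}w_n/\ln\ln n>1$. Then, almost surely, $\mathcal P^*$ is the unique maximizer of $\mathrm{EDC}_n$ for all large $n$.*

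**Proof.** There are finitely many partitions, so it suffices to compare $\mathcal P^*$ with one $\mathcal P\ne\mathcal P^*$.

If $\mathcal P$ is good, then $|\mathcal P|\ge K+1$. By (6),
$$\mathrm{EDC}_n(\mathcal P)-\mathrm{EDC}_n(\mathcal P^*)\le\Lambda_n-c_{K+1}w_n,$$
which is eventually negative.

Otherwise, some part of $\mathcal P$ contains two states with different laws. Let $\mathcal S$ be the partition into singletons. Then
$$L_n(\mathcal S)-L_n(\mathcal P)=\sum_{\Gamma\in\mathcal P}\sum_{s\in\Gamma}N_n(s)\,D\big(\hat P_n(\cdot|s)\,\|\,\hat P_n(\cdot|\Gamma)\big).$$
The contribution of those two states grows linearly, as in Theorem 1(i). Both $L_n(\mathcal S)-L_n(\mathcal P^*)\le\Lambda_n$ and the penalties are $o(n)$, so $\mathcal P^*$ is again eventually preferred. $\square$

This completes the proof of consistency. The same statements cover the BIC and the penalties of [5]. We now show that the condition on the constant, which is absent from [1], is necessary.

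**Example 1.** Let the $X_t$ be independent fair signs. Take $o=1$, $\alpha=2$, $\gamma$ the identity and $w_n=\ln\ln n$, so that $\mathcal P^*=\{\Omega\}$ and $c_2=1/2$.

Here $G_n=G_n(\{-1\},\{1\})$ equals $n-1$ times the relative entropy between the empirical law of the pairs $(X_{t-1},X_t)$ and the product of its marginals. Compare the means of $(x,y)\mapsto xy$ under these two laws. Pinsker's inequality gives, with sums over $2\le t\le n$,
$$G_n\ge\frac1{2(n-1)}\Big(\sum X_{t-1}X_t-\frac1{n-1}\sum X_{t-1}\sum X_t\Big)^2 .$$
Each of the three sums is a simple symmetric random walk $S_n$, and so satisfies Khinchin's law $\limsup_n|S_n|/\sqrt{2n\ln\ln n}=1$ almost surely. The subtracted term is thus $O(\ln\ln n)$, and
$$\limsup_n G_n/\ln\ln n\ge1>c_2 .$$
Almost surely, the criterion prefers the wrong partition infinitely often. This contradicts Theorem 1 and Corollary 1 of [1].

**Remark 1.** The faulty step is Proposition 1 of [1]. It asserts, for every $\beta>0$, the eventual bound
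$$|\hat P_n(a|\Gamma)-P(a|\Gamma)|<\sqrt{\beta\ln\ln n/N_n(\Gamma)} .$$
The letters that follow successive visits to a good recurrent part are independent with law $P(\cdot|\Gamma)$. The law of the iterated logarithm therefore forces $\beta\ge2P(a|\Gamma)(1-P(a|\Gamma))$.

To treat general chains and the boundary value $c=1$, we use one further classical result. It is needed only for the converse.

*Feller's test* [18,19]. Let $\xi_1,\xi_2,\dots$ be independent and identically distributed, with mean zero, variance $\sigma^2>0$ and $E|\xi_1|^3<\infty$. Let $\varphi$ be positive and nondecreasing. The probability that $|\xi_1+\dots+\xi_m|>\sigma\sqrt m\,\varphi(m)$ for infinitely many $m$ is zero or one according as $\sum_m m^{-1}\varphi(m)e^{-\varphi(m)^2/2}$ converges or diverges. In particular, the partial sums are almost surely $O(m^{0.6})$.

**Theorem 2.** *Let $\Gamma_i,\Gamma_j$ be disjoint good recurrent parts with a common law $p$ that is not a point mass. Then, almost surely, $G_n(\Gamma_i,\Gamma_j)>\ln\ln n$ for infinitely many $n$.*

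**Proof.** Choose a letter $a$ with $q=p(a)\in(0,1)$. Let $T_0$ be the first time at which the current state lies in a closed irreducible class, and condition on the path up to $T_0$. Let $T_1<T_2<\cdots$ be the returns to that state. The blocks between successive returns are independent and identically distributed, and their lengths have moments of all orders.

For $k\in\{i,j\}$, let $\mu_k$ be the mean increase of $N_n(\Gamma_k)$ over a block. It is positive because $\Gamma_k$ is recurrent. Put
$$M_{k,n}=N_n(\Gamma_k,a)-qN_n(\Gamma_k),\qquad W_n=\frac{M_{i,n}}{\mu_i}-\frac{M_{j,n}}{\mu_j}.$$
These are martingales with bounded increments. The conditional variances of the increments of $W$ add up to $q(1-q)\sum_kN_n(\Gamma_k)/\mu_k^2$. By optional stopping, their increments over a block have mean zero, and that of $W$ has variance
$$\sigma^2=q(1-q)(\mu_i^{-1}+\mu_j^{-1}).$$

Evaluate everything at $n=T_m$, and write $N_k=N_n(\Gamma_k)$ and $y_k=\hat P_n(a|\Gamma_k)=q+M_{k,n}/N_k$. Almost surely, $N_k=m\mu_k+O(m^{0.6})$ and $M_{k,n}=O(m^{0.6})$. Hence
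$$y_k=q+O(m^{-0.4}),\qquad y_i-y_j=W_n/m+O(m^{-0.8}).$$

By the log-sum inequality, merging all the letters other than $a$ does not increase the relative entropies in (8). For $y,z=q+O(m^{-0.4})$, Taylor's formula shows that the relative entropy between the Bernoulli laws with parameters $y$ and $z$ is
$$\frac{(y-z)^2}{2q(1-q)}+O(m^{-1.2}).$$
Take $y=y_k$ and $z=(N_iy_i+N_jy_j)/(N_i+N_j)$, and sum with weights $N_k$. This gives
$$G_n(\Gamma_i,\Gamma_j)\ge\frac{N_iN_j}{N_i+N_j}\,\frac{(y_i-y_j)^2}{2q(1-q)}+O(m^{-0.2})=\frac{(W_{T_m}-W_{T_0})^2}{2\sigma^2m}+O(m^{-0.2}).$$

Feller's series diverges for $\varphi(m)^2=2\ln\ln m+2$, $m\ge3$. So the last fraction exceeds $\ln\ln m+1$ infinitely often. Finally, $T_m/m$ has a finite positive limit, so $\ln\ln T_m=\ln\ln m+o(1)$. $\square$

**Corollary 2.** *Let $w_n=\ln\ln n$.*

*(i) Let two distinct good recurrent parts of $\mathcal P$ have the same law. Merging them is eventually almost surely preferred if and only if $c_{|\mathcal P|}>1$ or that law is a point mass.*

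*(ii) Let the chain be irreducible on $\Omega$. Then $\mathcal P^*$ is eventually almost surely the maximizer of $\mathrm{EDC}_n$ if and only if $c_{|\mathcal P^*|+1}>1$ or every part of $\mathcal P^*$ with more than one state has a point mass as its law.*

**Proof.** (i) For a point mass, $G_n=0$ and (7) is negative. For any other law, apply Theorems 1 and 2.

(ii) The first condition suffices by Corollary 1. Under the second, all good partitions have the same $L_n$, and $\mathcal P^*$ has the smallest penalty among them. The other partitions are excluded as in Corollary 1, where that step did not use the constant. If both conditions fail, split into two a part of $\mathcal P^*$ whose law is not a point mass. By Theorem 2 and (7), the resulting partition beats $\mathcal P^*$ infinitely often. $\square$

It remains to consider the dissimilarity introduced in [1].

**Definition 4.** For distinct parts of a good partition $\mathcal P$, both with positive counts, let
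$$\delta_{\mathcal P}(i,j)=\frac{G_n(\Gamma_i,\Gamma_j)}{c_{|\mathcal P|}w_n}.$$

By (7), merging is preferred exactly when $\delta_{\mathcal P}(i,j)<1$, which is Theorem 2 of [1]. By (8), $\delta_{\mathcal P}$ is symmetric and nonnegative, and it vanishes exactly when the two empirical laws agree. These are the first two assertions of Theorem 3 of [1]. The third is the triangle inequality, and it is false.

**Theorem 3.** *There are an irreducible chain and three parts of a good partition $\mathcal P$ such that, for every choice of $\alpha,\gamma,w_n$, almost surely*
$$\delta_{\mathcal P}(i,k)>\delta_{\mathcal P}(i,j)+\delta_{\mathcal P}(j,k)\qquad\text{for all large }n .$$
*On the other hand, for every sample and any three disjoint parts,*
$$G_n(\Gamma_i,\Gamma_k)\le G_n(\Gamma_i,\Gamma_j)+G_n(\Gamma_i\cup\Gamma_j,\Gamma_k). \tag{9}$$

**Proof.** Take $\Delta=\{0,1\}$, $o=2$ and
$$P(1|00)=P(1|10)=\tfrac12,\qquad P(1|01)=1,\qquad P(1|11)=0 .$$
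The chain of states is irreducible and doubly stochastic, so each state has limiting frequency $1/4$. In the partition into singletons, let $\Gamma_i=\{01\}$, $\Gamma_j=\{00\}$ and $\Gamma_k=\{11\}$. By (1) and (8),
$$\frac{G_n(\Gamma_i,\Gamma_k)}n\to\frac14\ln4,\qquad\frac{G_n(\Gamma_i,\Gamma_j)+G_n(\Gamma_j,\Gamma_k)}n\to2\cdot\frac38\ln\frac43=\frac14\ln\frac{64}{27}.$$
The first limit is the larger, and the three dissimilarities have the same denominator.

For (9), compute the likelihood lost by merging all three parts, in two different orders:
$$G_n(\Gamma_i,\Gamma_k)+G_n(\Gamma_i\cup\Gamma_k,\Gamma_j)=G_n(\Gamma_i,\Gamma_j)+G_n(\Gamma_i\cup\Gamma_j,\Gamma_k).$$
The second term on the left is nonnegative. $\square$

**Remark 2.** In the proof of Theorem 3 of [1], the step marked (2) replaces weights by a common lower bound in a sum whose terms can have either sign. The example above also applies to the BIC version of the dissimilarity. None of our consistency results uses a triangle inequality for $\delta_{\mathcal P}$.

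## 3. Application

When $\gamma$ is the identity, $c_K=(|\Delta|-1)/\alpha$ for all $K$. By Corollary 2, the penalty $\ln\ln n$ is then strongly consistent for all irreducible chains if and only if
$$\alpha<|\Delta|-1 .$$
With the customary value $\alpha=2$, the alphabet must have at least four letters.

The dengue sequences in [1] are modeled with $|\Delta|=4$, $\alpha=2$ and $\gamma$ the identity, so $c_K=3/2$. For an irreducible chain, Theorem 1 and Corollary 1 apply to all four penalties used there: $n^{1/2}$, $n^{1/3}$, $\ln n$ and $\ln\ln n$.

The agglomerative procedure is covered too. It starts from singletons and merges pairs with $\delta_{\mathcal P}<1$ until none remains. There are finitely many good partitions, so Theorem 1 holds for all of them at once. Almost surely, for large $n$, the procedure therefore merges only parts with equal laws and stops exactly at $\mathcal P^*$. This is an asymptotic guarantee, and it does not certify a partition fitted at a given sample size.

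For the penalty $\ln\ln n$, this conclusion would not follow from the argument of [1] by merely restricting $\beta$ to its valid range. That argument needs $\beta<p_0c_K/(2|\Delta|)$, where $p_0>0$ is the smallest transition probability of the two parts. By Remark 1, it would thus require
$$c_K>4|\Delta|(1-p_0)\ge12 .$$

## 4. Conclusions

The consistency theorem of [1] is false without a condition on the penalty constant. For recurrent parts, and for irreducible chains when the whole partition is estimated, it holds whenever one extra part costs $c\ln\ln n$ with $c>1$ (Theorem 1 and Corollary 1). The proof rests on one bound for the maximal likelihood ratio. Its only outside inputs are the ergodic theorem for finite chains, Pinsker's inequality and the Borel–Cantelli lemma.

Under the same assumptions, Corollary 2 lists exactly the cases in which the original statement is true, so the corrected theorem cannot be extended further. The associated dissimilarity is not a metric in general (Theorem 3), but its threshold rule remains consistent under the hypotheses of Theorem 1.
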